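# The Exact Convergence Rate of DPO under Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) is trained by stochastic gradient descent (SGD) on sampled comparisons. For softmax policies, Su et al. bounded the smallest squared gradient norm among $T$ iterates. With the best learning rates, their bound is of order $T^{-1/2}$. We determine the true worst-case order. First, one explicit schedule brings the expected squared gradient norm of the *last* iterate to $O(\log T/(\tau^2T))$, where $\tau$ is the temperature. This holds for log-linear policies in any dimension and for arbitrary preference data, even if the loss has no minimizer. Next, we construct a tabular instance on which no learning rates do better, even if they adapt to past data and the best iterate is chosen in hindsight. Finally, for tabular policies with Bradley–Terry preferences and boundedly many responses per prompt, the same schedule reaches excess loss $\tilde O(|\mathbb X|/T)$ on a prompt set $\mathbb X$, with no assumption on coverage or on the range of the reward.

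## 1 Introduction

DPO [2] aligns a language model with human preferences by minimizing a classification loss on pairs of responses. Su et al. [1] placed it in a common framework with several reinforcement learning algorithms and analyzed its convergence. Their main convergence result [1, Theorem 5.1] uses only the smoothness of the loss, and it certifies a gradient of norm $\epsilon$ after order $\epsilon^{-4}$ comparisons.

Better guarantees are known for other procedures. Recursive regularization [3, 4] needs $O(\epsilon^{-2}\log^3(1/\epsilon))$ samples, but it repeatedly changes the objective. Averaged SGD [5] needs $O(\epsilon^{-2})$ samples, but its constant grows with the distance to a minimizer, and hence with the number of prompts. This leaves three questions about the algorithm of [1]:

- **Q1.** How fast can it make the gradient small, uniformly over all preference data?
- **Q2.** Can other learning rates, or another temperature, make it faster?
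- **Q3.** How fast does it approach the global optimum when the data cover the responses poorly?

Our contributions are as follows.

- We prove that $O(\epsilon^{-2}\log(1/\epsilon))$ comparisons suffice for the last iterate (Theorem 3.2). For this loss, plain SGD therefore beats the bound of recursive regularization by two logarithmic factors.
- We prove a matching lower bound for all learning rates (Theorem 3.3).
- We prove a fast rate for the excess loss that is uniform over samplers and rewards (Theorem 3.4).

## 2 Preliminary

### 2.1 Problem Setup

Let $\mathbb X$ and $\mathbb Y$ be finite sets of prompts and responses. We use log-linear policies
$$\pi_\theta(y|x)\propto\exp\langle\theta,\phi(x,y)\rangle,\qquad \|\phi(x,y)-\phi(x,y')\|^2\le2 .$$
The *tabular* softmax policy of [1] is the case where $\phi(x,y)$ is the indicator vector of $(x,y)$.

Let $\mathcal D_R$ be any distribution of comparisons $\omega=(x,y_w,y_l)$, in which $y_w$ is preferred. Let $\sigma$ be the sigmoid, let $\ell(h)=-\log\sigma(h)$, and let $\pi_{\rm ref}$ be a positive reference policy. The DPO loss is
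$$\mathcal L(\theta)=\mathbb E_{\omega\sim\mathcal D_R}\,\ell(\bar h_\theta(\omega)),\qquad \bar h_\theta(\omega)=\frac1\tau\log\frac{\pi_\theta(y_w|x)\,\pi_{\rm ref}(y_l|x)}{\pi_\theta(y_l|x)\,\pi_{\rm ref}(y_w|x)},$$
and $\mathcal L^*=\inf\mathcal L$. We study the update of [1] with the usual stochastic gradient, computed from independent samples $\omega_t\sim\mathcal D_R$:
$$\theta_{t+1}=\theta_t-\alpha_t\nabla_\theta\,\ell(\bar h_{\theta_t}(\omega_t)).\tag{1}$$

The letters $c,C,T_0$ denote positive absolute constants, and $\lesssim$ hides such a constant. Throughout, $T\ge T_0$ and $\lambda=\log T$.

### 2.2 Related Works

**SGD for DPO:** The stochastic gradient in (1) has squared norm at most $G^2=2/\tau^2$. Theorem 5.1 of [1], read in expectation as in its proof, states that
$$\min_{t\le T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2G^2\sum_{t<T}\alpha_t^2}{\tau^2\sum_{t<T}\alpha_t}+\frac{\mathcal L(\theta_1)-\mathcal L^*}{\sum_{t<T}\alpha_t}.\tag{2}$$
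For every schedule, the right side is at least $4\tau^{-2}\sqrt{(\mathcal L(\theta_1)-\mathcal L^*)/T}$. The data selection results of [1] change only the constant in the first term.

**Recursive regularization:** Building on Allen-Zhu [3], Foster et al. [4] reach expected gradient norm $\epsilon$ on smooth convex problems with $O(\epsilon^{-2}\log^3(1/\epsilon))$ samples. They also prove an $\Omega(\epsilon^{-2}\log(1/\epsilon))$ lower bound for first-order oracles. That bound concerns general convex functions and does not apply to the DPO loss.

**Averaged SGD:** For logistic regression with a minimizer at distance $D$, Bach [5, Proposition 7] bounds the squared gradient of the averaged iterate. With a step tuned to $D$, the bound is $O((1+D^2)/T)$. In tabular DPO, $D^2$ is typically proportional to $|\mathbb X||\mathbb Y|$.

Appendix A discusses further work and the origin of our tools.

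## 3 Convergence Rate Analysis

### 3.1 Q1: The Rate of the Last Iterate

**Definition 3.1.** Let $s_1=T/\lambda$, and for $t\ge1$ put
$$\kappa_t=\frac{4\lambda\min(t,T)}{T^2},\qquad \eta_t=\kappa_ts_t,\qquad s_{t+1}=s_t-\eta_t,\qquad \alpha_t=\tau^2\eta_t .$$

For $t\le T$ this gives $\alpha_t\approx4\tau^2(t/T)\,T^{-2(t/T)^2}$, a linear warm-up followed by Gaussian decay. The schedule depends only on $T$ and $\tau$.

**Theorem 3.2.** *For every log-linear policy class, every $\mathcal D_R$ and every $\theta_1$, update (1) with the schedule of Definition 3.1 satisfies*
$$\mathbb E\|\nabla\mathcal L(\theta_T)\|^2\le C\,\bigl(1+\mathcal L(\theta_1)\bigr)\frac{\log T}{\tau^2\,T}.$$

The proof is in Appendix B. If training starts from the reference policy, then $\mathcal L(\theta_1)=\log2$, and the bound does not depend on the instance at all. Table 1 compares the guarantees in this case.

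| Result | Method | Output | Squared gradient norm |
|---|---|---|---|
| Su et al. [1] | SGD | best iterate | $T^{-1/2}$ |
| Bach [5] | SGD | average | $(1+D^2)/T$ |
| Foster et al. [4] | recursive regularization | last stage | $\log^3T/T$ |
| Theorem 3.2 | SGD | last iterate | $\log T/T$ |
| Theorem 3.3 | SGD, any learning rates | best iterate | $\Omega(\log T/T)$ |

*Table 1: Orders of the bounds for $\tau=1$.*

**Proof idea.** The remaining step mass $s_t$ passes through order $\log T$ scales. We introduce a potential that measures the mean square speed of the remaining trajectory. By convexity, only noise can increase it. The increase is at most of order $\log T/T$ per scale, which would give $\log^2T/T$ in total.

To remove the extra factor, we split the noise at scale $k$ into two parts. For comparisons with margin above $-k/6$, the noise is controlled by the curvature. Its effect is close to a linear process, whose cost does not accumulate over scales. The other comparisons each have loss at least $k/6$, so they have probability $O(1/k)$. A block of order $k$ scales therefore costs no more than a single scale.

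### 3.2 Q2: The Influence of the Learning Rates and of $\tau$

Call learning rates *predictable* if each $\alpha_t\ge0$ is a function of the instance and of $\omega_1,\dots,\omega_{t-1}$. They may be arbitrarily large.

**Theorem 3.3.** *For every $T\ge T_0$ there is a tabular instance with the following property. It has two responses, a uniform response sampler, a uniform reference policy, and Bradley–Terry preferences with reward gap $\log3$. For every $\tau>0$ and all predictable learning rates, update (1) started at $\theta_1=0$ satisfies*
$$\mathbb P\left(\min_{t\le T}\|\nabla\mathcal L(\theta_t)\|^2\ge\frac{c\log T}{\tau^2T}\right)\ge1-Te^{-cT^{1/3}}.$$

The proof is in Appendix C. The instance lies within the model of [1]. Thus, for training started at the reference policy,
$$\inf_{(\alpha_t)}\ \sup_{\text{instances}}\ \mathbb E\min_{t\le T}\|\nabla\mathcal L(\theta_t)\|^2=\Theta\!\left(\frac{\log T}{\tau^2T}\right).$$
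The same holds with the last iterate in place of the best one.

In [1], bound (2) is taken to show that a larger $\tau$ speeds up convergence. The factor $\tau^{-2}$ is sharp, but it is only a change of units. If $\pi_{\theta_1}=\pi_{\rm ref}$ and $\alpha_t=\tau^2\eta_t$, the law of the margins $\bar h_{\theta_t}$, and hence of the losses, does not depend on $\tau$ (Appendix B.1).

### 3.3 Q3: The Influence of the Preference Data on Global Convergence

To turn a small gradient into an excess loss of order $1/T$, one usually needs a lower bound on the Hessian. Such a bound degenerates when some pairs are rarely compared or some reward gaps are large. The next result avoids it.

**Theorem 3.4.** *Let the policy be tabular, with $\pi_{\theta_1}=\pi_{\rm ref}$. Let $(x,y_1,y_2)$ have any distribution under which at most $K$ responses occur with each prompt. Let $y_1$ win with probability $\sigma(r(x,y_1)-r(x,y_2))$, for any real-valued reward $r$. Then update (1) with the schedule of Definition 3.1 satisfies*
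$$\mathbb E\,\mathcal L(\theta_T)-\mathcal L^*\le C\,\frac{|\mathbb X|\,K^9\log^6T}{T}.$$

The proof is in Appendix D. The theorem is intended for data with few candidate responses per prompt. For bounded $K$ it matches, up to logarithms, the parametric rate $|\mathbb X|/T$ for learning $|\mathbb X|$ coin biases. We have not optimized the exponents.

In summary:

- **About Q1:** the last iterate attains $\log T/(\tau^2T)$ on all preference data.
- **About Q2:** no learning rates improve this order, and $\tau$ only rescales the gradient.
- **About Q3:** for tabular policies with Bradley–Terry preferences and bounded $K$, the excess loss is $\tilde O(|\mathbb X|/T)$ for every sampler and reward.

## 4 Conclusion

We replaced the $T^{-1/2}$ guarantee of [1] by the exact order $\log T/T$, and we showed that the same run has a fast global rate in the tabular Bradley–Terry model. The schedule needs the horizon $T$, and the constants $C$ and $T_0$ from our proof are very large. The lower bound covers scalar learning rates, so it leaves open whether preconditioning can remove the logarithm. The best dependence on $K$ in Theorem 3.4 is also open.

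## Appendix Contents

- Appendix A: Related Work.
- Appendix B: Proof in Section 3.1.
- Appendix C: Proof in Section 3.2.
- Appendix D: Proof in Section 3.3.

## A Related Work

**Optimization of preference losses.** Shi et al. [6] treat tabular DPO with rewards in $[0,1]$. With exact gradients, they prove linear convergence for the uniform sampler and quadratic convergence for designed samplers. With noisy gradients, they prove convergence to the noise level for the designed samplers. Tabular DPO is also the Elo update. Olesker-Taylor and Zanetti [7] analyze a projected and averaged version of it. Their bounds depend on the spectral gap of the comparison graph, and exponentially on the range of the ratings.

**Learning-rate schedules.** Spreading the steps over geometric scales, at a logarithmic price, is known for quadratic objectives [8, 9]. This idea motivates both our schedule and our hard instance. Optimal schedules for function values on general smooth convex problems are found in [10, 11]. The noise term there is of order $T^{-1/2}$.

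**Tools.** Using an earlier iterate as a comparator comes from [12]. Changing one update and invoking nonexpansiveness is the stability argument of [13], and deleted updates are used for last iterates in [14]. Linearization of the noise is classical [15], and subtracting a sample gradient at a reference point is the device of [16]. We use both only in the analysis. The use of $|\ell'''|\le\ell''$ follows Bach [5].

## B Proof in Section 3.1

### B.1 Rescaling and Properties of the Schedule

Put $u=(\theta-\theta_1)/\tau$ and $a_\omega=\phi(x,y_w)-\phi(x,y_l)$. The margin becomes $h_\omega(u)=\langle a_\omega,u\rangle+\bar h_{\theta_1}(\omega)$. With $L(u)=\mathbb E\,\ell(h_\omega(u))$ and $g(u,\omega)=\ell'(h_\omega(u))a_\omega$, we have
$$u_{t+1}=u_t-\eta_tg(u_t,\omega_t),\qquad\nabla\mathcal L(\theta)=\nabla L(u)/\tau .$$
Each sample loss is convex and $\frac12$-smooth, and $\|g\|^2\le2$. Write $A=1+L(u_1)$, and let $\mathcal F_n$ be generated by $\omega_1,\dots,\omega_{n-1}$.

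For the analysis we continue the run forever. Since $s_t=\sum_{i\ge t}\eta_i$ is finite, the limit $u_\infty$ exists. For a sequence $(b_t)$ define the forward average
$$\bar b_t=\sum_{i\ge t}\frac{\eta_i}{s_t}b_i,\qquad\text{so that}\qquad\bar b_{t+1}=\frac{\bar b_t-\kappa_tb_t}{1-\kappa_t}.\tag{3}$$

Let $k_t=2\lambda t^2/T^2$. For $t\le T$ we have $\log(s_1/s_t)=k_t+O(\lambda^2/T)$, so $s_t$ is within a factor $2$ of $(T/\lambda)e^{-k_t}$. Hence
$$\eta_t\le8(t/T)e^{-k_t}\le1\quad(t\le T),\qquad \frac1{2\lambda T}\le s_T\le\frac1T .$$

Let $n_0=\lceil T\lambda^{-1/3}\rceil$. For $t\ge n_0$ we have $t\kappa_t\ge1$, so $\eta_{t+1}/\eta_t\le(1+1/t)(1-\kappa_t)\le1$. Also $\bar\kappa_t-\kappa_t=\sum_{i>t}(\kappa_i-\kappa_{i-1})s_i/s_t\le1/t$. Therefore
$$\sum_{i\ge t}\eta_i^2\le\kappa_ts_t^2,\qquad\bar\kappa_t\le2\kappa_t\qquad(t\ge n_0).\tag{4}$$

### B.2 An Almost Monotone Potential

For a convergent random sequence $w$, define
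$$D_t(w)=\frac{\mathbb E\|w_t-w_\infty\|^2}{s_t^2},\qquad Q_t(w)=D_t(w)+\bar D_t(w).$$
Since $Q_t$ is a nonnegative quadratic form, $\sqrt{Q_t}$ satisfies the triangle inequality.

**Lemma B.1.** *Let $F_\omega$ be convex, $\frac12$-smooth functions with uniformly bounded gradients and mean $L$. Let $w_{t+1}=w_t-\eta_t\nabla F_{\omega_t}(w_t)$, started at any time. Put $\gamma_t=\mathbb E\|\nabla F_{\omega_t}(w_t)\|^2$ and $U_t=\sum_{i\ge t}\kappa_i^2s_i\gamma_i$. Then, for $t\le t'$,*
$$s_tQ_t(w)\le2\,\mathbb E[L(w_t)-L(w_\infty)]+2U_t,\tag{5}$$
$$Q_{t'}(w)\le Q_t(w)+28\sum_{i\ge t}\kappa_i^2\gamma_i\min(1,s_i/s_{t'}).\tag{6}$$

**Proof:** Write $\Delta_t=\mathbb E[L(w_t)-L(w_\infty)]$ and $G_t=\sum_{i\ge t}\eta_i^2\gamma_i$. For $i\ge t$, convexity gives
$$\mathbb E\|w_{i+1}-w_t\|^2\le\mathbb E\|w_i-w_t\|^2+2\eta_i(\Delta_t-\Delta_i)+\eta_i^2\gamma_i .$$
Summing over $i$,
$$2(\Delta_t-\bar\Delta_t)\ge s_tD_t-G_t/s_t.\tag{7}$$
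By (3), $\bar\Delta_i-\bar\Delta_{i+1}=\frac{\kappa_i}{1-\kappa_i}(\Delta_i-\bar\Delta_i)$. Moreover $\bar\Delta_i\to0$. Applying (7) at each $i\ge t$ yields
$$2\bar\Delta_t\ge s_t\bar D_t-\sum_{i\ge t}G_i\Bigl(\frac1{s_{i+1}}-\frac1{s_i}\Bigr)=s_t\bar D_t-\sum_{i\ge t}\frac{\eta_i^2\gamma_i}{s_{i+1}}+\frac{G_t}{s_t}.$$
Adding (7) and using $s_{i+1}\ge s_i/2$ proves (5).

Next let $\xi_t=\nabla F_{\omega_t}(w_t)-\nabla L(w_t)$. Let $w'$ be the run in which step $t$ alone uses the exact gradient. A gradient step with learning rate at most $1$ on a convex $\frac12$-smooth function is nonexpansive, so $\|w_\infty-w'_\infty\|\le\eta_t\|\xi_t\|$. Since $w_t-w'_\infty$ does not depend on $\omega_t$,
$$\mathbb E\langle\xi_t,w_t-w_\infty\rangle=\mathbb E\langle\xi_t,w'_\infty-w_\infty\rangle\ge-\eta_t\gamma_t .$$
Convexity gives $\mathbb E\langle\nabla L(w_t),w_t-w_\infty\rangle\ge\Delta_t$. Expanding the square, we obtain
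$$s_{t+1}^2D_{t+1}\le s_t^2D_t-2\eta_t\Delta_t+3\eta_t^2\gamma_t .$$
Insert (5) and divide by $s_{t+1}^2$. As $\kappa_t\le\frac12$ and $\bar D_t\ge0$,
$$D_{t+1}\le\frac{D_t-\kappa_t\bar D_t}{1-\kappa_t}+\frac{8\kappa_tU_t}{s_t}+12\kappa_t^2\gamma_t .$$
Adding the identity (3) for $\bar D_{t+1}$ gives $Q_{t+1}\le Q_t+8\kappa_tU_t/s_t+12\kappa_t^2\gamma_t$.

Sum this from $t$ to $t'-1$. The bound $\kappa_j/s_j\le1/s_{j+1}-1/s_j$ shows that
$$\sum_{j=t}^{t'-1}\frac{\kappa_jU_j}{s_j}\le\sum_{i\ge t}\frac{\kappa_i^2\gamma_is_i}{s_{\min(i+1,t')}}\le2\sum_{i\ge t}\kappa_i^2\gamma_i\min(1,s_i/s_{t'}).$$
This proves (6). ∎

For the run $u$ we have $\gamma_i\le2$ and $U_1\le2\kappa_Ts_1=8$. Since $L\ge0$, the lemma gives $Q_t(u)\lesssim A\lambda/T+\sum_{i<t}\kappa_i^2$. Together with (5) at $t=1$, this yields
$$\mathbb EL(u_\infty)\lesssim A,\qquad Q_{n_0}(u)\lesssim\frac{A\lambda}T,\qquad Q_t(u)\lesssim\frac{A\lambda^2}T\quad(t\le2T).\tag{8}$$

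### B.3 A Scalar Inequality

Fix $h\in\mathbb R$, and put $\psi(d)=\ell'(h+d)-\ell'(h)$ and $c_h=\ell''(h)\le\frac14$. Since $|\ell'''|\le\ell''$,
$$c_he^{-|d|}\le\psi'(d)\le c_he^{|d|},\qquad|\psi(d)|\ge\tfrac12c_h\min(|d|,1).\tag{9}$$

**Lemma B.2.** *Let $d_1,d_2,\chi\in\mathbb R$, let $0<\vartheta\le1$, and put $R=d_1\psi(d_1)+d_2\psi(d_2)$. Then*
$$Z:=-\bigl(\psi(d_1)-\psi(d_2)-c_h\chi\bigr)(d_1-d_2-\chi)\le\vartheta^2\chi^2+12|\chi|R/\vartheta .$$

**Proof:** Let $m=\max(|d_1|,|d_2|)$.

Suppose $m\le\vartheta$. Then $\psi(d_1)-\psi(d_2)=c'(d_1-d_2)$, with $c'\ge c_h/e$ and $|c'-c_h|\le2c_h\vartheta$. Writing $E=d_1-d_2-\chi$,
$$Z=-c'E^2-(c'-c_h)\chi E\le\frac{(c'-c_h)^2\chi^2}{4c'}\le\vartheta^2\chi^2 .$$

Suppose $m>\vartheta$. Expanding $Z$ and dropping two nonpositive terms gives
$$Z\le|\chi|\bigl(|\psi(d_1)|+|\psi(d_2)|+2c_hm\bigr).$$
By (9), $c_hm\le2R/\vartheta$. If $|d_j|>\vartheta$, then $|\psi(d_j)|\le R/\vartheta$. Otherwise $|\psi(d_j)|\le2c_h\vartheta\le4R/\vartheta$. The claim follows. ∎

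### B.4 The Cost of One Block

**Lemma B.3.** *If $n_0\le n\le n'\le\min(T,\frac{151}{150}n)$, then*
$$\sqrt{Q_{n'}(u)}\le\sqrt{Q_n(u)}+C\sqrt{A\kappa_n}.$$

**Proof:** Abbreviate $k=k_n$, $\kappa=\kappa_n$, $s=s_n$, $\delta=\eta_n=\kappa s$ and $\vartheta=e^{-k/6}$. From B.1,
$$2\lambda^{1/3}\le k\le2\lambda,\qquad n\kappa=2k,\qquad \frac1T\le\kappa\le\kappa_T\le\lambda\kappa,$$
$$T^{-2}\le\delta\le8e^{-k},\qquad s/s_{n'}\le4e^{k/50}.$$
In particular, $e^{-k/50}$ absorbs any fixed power of $\lambda$.

*Step 1: splitting the run.* Let $v$ minimize $L(\cdot)+\|\cdot-u_n\|^2/(2s)$, and set
$$p=\nabla L(v)=\frac{u_n-v}s,\qquad H=\nabla^2L(v),\qquad\mathcal G=\{\omega:h_\omega(v)\ge-k/6\},$$
$$\zeta(\omega)=\mathbf 1_{\mathcal G}(\omega)g(v,\omega)-\mathbb E_\omega[\mathbf 1_{\mathcal G}(\omega)g(v,\omega)].$$
These objects are $\mathcal F_n$-measurable, and $\mathbb E_\omega$ integrates over a fresh sample. Since $\ell'(h)^2=e^{-h}\ell''(h)$,
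$$\mathbb E_\omega[\zeta\zeta^\top]\preceq H/\vartheta.\tag{10}$$
Starting from $\tilde u_n=u_n$ and $z_n=0$, define
$$\tilde u_{i+1}=\tilde u_i-\eta_i\bigl(g(\tilde u_i,\omega_i)-\zeta(\omega_i)\bigr),\qquad z_{i+1}=(I-\eta_iH)z_i-\eta_i\zeta(\omega_i),$$
and let $e_i=u_i-\tilde u_i-z_i$. Given $\mathcal F_n$, Lemma B.1 applies to $\tilde u$, because its sample losses differ from the original ones by centered linear functions. After taking expectations, (6) holds for $\tilde u$.

*Step 2: both runs stay near $v$.* Let $B(w)=\langle\nabla L(w)-p,w-v\rangle\ge0$. Since $0\le\ell''\le\frac14$,
$$\mathbb E_\omega\|g(w,\omega)-g(v,\omega)\|^2\le B(w).\tag{11}$$
For $w\in\{u,\tilde u\}$, the quantity $X_i=\mathbb E\|w_i-v\|^2$ satisfies $X_n=s^2\mathbb E\|p\|^2$ and
$$X_{i+1}\le X_i-2\eta_i\mathbb EB(w_i)-2\eta_i\mathbb E\langle p,w_i-v\rangle+C\eta_i^2.\tag{12}$$
For $w=u$, use
$$\langle p,u_i-v\rangle\ge\tfrac34s\|p\|^2-\|u_i-u_n\|^2/s,\qquad \mathbb E\|u_i-u_n\|^2\le2s^2(D_n(u)+D_i(u)).$$
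Summing (12), and using (4) and (8), gives
$$\tfrac12\mathbb E\|p\|^2\le4Q_n(u)+C\kappa\lesssim A\lambda^2\kappa.\tag{13}$$
For either run, now use $-2\langle p,w_i-v\rangle\le s\|p\|^2+\|w_i-v\|^2/s$ in (12). The product $\prod_{i\ge n}(1+\eta_i/s)$ is at most $3$, so
$$\sup_iX_i+\sum_{i\ge n}\eta_i\,\mathbb EB(w_i)\lesssim A\lambda^2\kappa s^2.\tag{14}$$
Finally, $L(v)\le L(u_\infty)+\langle p,v-u_\infty\rangle$. By (8), (13) and (14), $\mathbb EL(v)\lesssim A+A\lambda^2\delta\lesssim A$. Every comparison outside $\mathcal G$ has loss at least $k/6$ at $v$, so
$$\mathbb E\,\mathcal D_R(\mathcal G^c)\lesssim A/k.\tag{15}$$

*Step 3: the run $\tilde u$ has little noise.* Its stochastic gradient is the sum of three terms: $g(\tilde u_i,\omega)-g(v,\omega)$, the vector $p$, and the centered version of $\mathbf 1_{\mathcal G^c}g(v,\omega)$. By (11), (13) and (15), its second moment is $\lesssim\mathbb EB(\tilde u_i)+A/k$. We have
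$$\sum_{i\ge n}\kappa_i^2\min(1,s_i/s_{n'})\le4n\kappa^2+\bar\kappa_{n'}\lesssim k\kappa,$$
and by (14),
$$\sum_{i\ge n}\kappa_i^2\frac{s_i}{s_{n'}}\mathbb EB(\tilde u_i)\lesssim\frac{\kappa_T}{s_{n'}}A\lambda^2\kappa s^2\lesssim A\lambda^3\kappa\,\delta\,e^{k/50}\lesssim A\kappa .$$
Thus (6) gives
$$Q_{n'}(\tilde u)\le Q_n(\tilde u)+CA\kappa.\tag{16}$$

*Step 4: the linear process.* Condition on $\mathcal F_n$ and work in an eigenbasis of $H$. Consider one coordinate, with eigenvalue $\mu\in[0,\frac12]$ and noise variance $\nu$. These variances sum to at most $2$.

In this coordinate, $z_t-z_\infty$ equals $z_t$ times a factor in $[0,\min(1,\mu s_t)]$, plus independent centered noise of variance at most $\nu\kappa_ts_t^2$. For $\mu>0$, the bound $\eta_i^2\le\kappa_ts_i\eta_i$ for $i<t$ gives
$$\operatorname{Var}z_t\le\nu\sum_{n\le i<t}\eta_i^2e^{-2\mu(s_{i+1}-s_t)}\lesssim\nu\kappa_t\int_{s_t}^\infty b\,e^{-2\mu(b-s_t)}\,db\le\nu\kappa_t\Bigl(\frac{s_t}\mu+\frac1{\mu^2}\Bigr).$$
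After multiplication by $\min(1,\mu s_t)^2$, this is $\lesssim\nu\kappa_ts_t^2$. Summing over coordinates gives $D_t(z)\lesssim\kappa_t$. By (4),
$$Q_t(z)\lesssim\kappa\qquad(n\le t\le2n).\tag{17}$$

*Step 5: the remainder.* We have $e_n=0$ and
$$e_{i+1}=e_i-\eta_i\bigl(g(u_i,\omega_i)-g(\tilde u_i,\omega_i)-Hz_i\bigr).$$
For a fresh sample $\omega$, apply Lemma B.2 with
$$h=h_\omega(v),\quad d_1=\langle a_\omega,u_i-v\rangle,\quad d_2=\langle a_\omega,\tilde u_i-v\rangle,\quad\chi=\langle a_\omega,z_i\rangle .$$
Then $\mathbb ER=R_i:=\mathbb E[B(u_i)+B(\tilde u_i)]$. By (11),
$$\mathbb E\|e_{i+1}\|^2\le\mathbb E\|e_i\|^2+2\eta_i\mathbb EZ+C\eta_i^2(R_i+\mathbb E\chi^2).\tag{18}$$

Given $\mathcal F_n$, the covariance of $z_i$ is at most $(\delta/\vartheta)I$. This follows by induction from (10), since $\delta(I-\eta_iH)^2+\eta_i^2H\preceq\delta I$. So, given $\mathcal F_n$ and $\omega$, the variable $\chi$ is a sum of independent centered terms bounded by $4\delta$, with total variance at most $2\delta/\vartheta$. Bernstein's inequality gives
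$$\mathbb P(|\chi|>\vartheta^2)\le2\exp\bigl(-\vartheta^5/(7\delta)\bigr)\le2\exp(-e^{k/6}/56)\le T^{-10}.$$
Deterministically, $|\chi|\lesssim T$, $R\lesssim T$ and $1/\vartheta\le T^{1/3}$. The event $|\chi|>\vartheta^2$ therefore contributes $\lesssim\vartheta\delta$ to $\mathbb E[|\chi|R/\vartheta]$. Lemma B.2 now gives $\mathbb EZ\lesssim\vartheta(\delta+R_i)$.

Sum (18), using (14) and $\eta_i\le\delta\lesssim\vartheta^2$. We obtain
$$\sup_i\mathbb E\|e_i\|^2\lesssim\vartheta A\lambda^2\kappa s^2.\tag{19}$$

*Step 6: recombining.* Let $n''$ be the first time at which $s_{n''}\le e^{-k/24}s$. Then $n'\le n''\le2n$. For $t\in\{n,n'\}$, split the average $\bar D_t(e)$ at $n''$. Since $s_{n''}/s_t\le4e^{-k/50}$, bound (19) gives
$$Q_t(e)\lesssim e^{-k/12}A\lambda^2\kappa+e^{-k/50}Q_{n''}(e).$$
By (6) with bounded gradients, $Q_{n''}(\tilde u)\le Q_n(\tilde u)+C\lambda^2/T$. Together with (8), (17) and the triangle inequality, this gives $Q_{n''}(e)\lesssim A\lambda^2\kappa+Q_n(\tilde u)$. Hence
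$$Q_t(e)\lesssim e^{-k/50}\bigl(A\lambda^2\kappa+Q_n(\tilde u)\bigr).\tag{20}$$
The quantity $Q_n(\tilde u)$ is finite, and it is at most $3(Q_n(u)+Q_n(z)+Q_n(e))$. Inserting (20) and absorbing the small multiple of $Q_n(\tilde u)$ yields $Q_n(\tilde u)\lesssim A\lambda^2\kappa$. So (20) gives $Q_t(e)\lesssim A\kappa$.

With (17), we conclude that $|\sqrt{Q_t(u)}-\sqrt{Q_t(\tilde u)}|\lesssim\sqrt{A\kappa}$ for $t\in\{n,n'\}$. The lemma follows from (16). ∎

### B.5 Proof of Theorem 3.2

Let $n_{j+1}=\min(T,\lfloor\frac{151}{150}n_j\rfloor)$, stopping at $T$. The numbers $\kappa_{n_j}$ with $n_j<T$ grow geometrically, so $\sum_j\sqrt{\kappa_{n_j}}\lesssim\sqrt{\kappa_T}$. Lemma B.3 and (8) give $Q_T(u)\lesssim A\lambda/T$.

With $\xi_i=g(u_i,\omega_i)-\nabla L(u_i)$, write
$$u_T-u_\infty=s_T\nabla L(u_T)+\sum_{i\ge T}\eta_i\bigl(\nabla L(u_i)-\nabla L(u_T)\bigr)+\sum_{i\ge T}\eta_i\xi_i .$$
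The first sum has norm at most $s_T^2$. By (4), the second has mean square at most $2\kappa_Ts_T^2$. Therefore
$$\mathbb E\|\nabla L(u_T)\|^2\lesssim D_T(u)+s_T^2+\kappa_T\lesssim A\lambda/T .$$
Dividing by $\tau^2$ proves the theorem. ∎

## C Proof in Section 3.2

### C.1 One Update

**Lemma C.1.** *Let $Y\sim\mathrm{Bernoulli}(3/4)$, let $\eta\ge0$, and put $h^+=h+2\eta(Y-\sigma(h))$. Write $\rho=\min(2\eta,1)$, $\varepsilon=\sigma(h)-\frac34$ and $\varepsilon^+=\sigma(h^+)-\frac34$. Then $|\varepsilon^+-\varepsilon|\le\rho$, and there are absolute constants $0<c_0\le1\le C_0$ such that*
$$\mathbb E(\varepsilon^+)^2\ge(1-C_0\rho)\varepsilon^2+c_0\rho^2 .$$

**Proof:** The first claim holds because $\sigma$ is $1$-Lipschitz with values in $(0,1)$. If $|\varepsilon|>\frac18$, it implies $(\varepsilon^+)^2\ge(1-16\rho)\varepsilon^2\ge(1-80\rho)\varepsilon^2+\rho^2$.

Suppose $|\varepsilon|\le\frac18$. The two values of $h^+$ enclose an interval of length $\rho$ inside $[-1,3]$. Hence $\operatorname{Var}\varepsilon^+\ge c\rho^2$, which suffices if $\rho=1$. If $\rho=2\eta<1$, Taylor's formula gives $|\mathbb E\varepsilon^+-(1-\rho\sigma'(h))\varepsilon|\le\rho^2$. Thus
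$$(\mathbb E\varepsilon^+)^2\ge(1-\rho)\varepsilon^2-2\rho^2|\varepsilon|\ge\bigl(1-\rho-2\rho/c\bigr)\varepsilon^2-c\rho^2/2 .$$
Adding the variance proves the claim. ∎

### C.2 Proof of Theorem 3.3

*The instance.* Let $J=\lceil\log_2T\rceil$ and $M=J\lceil T^{2/3}\rceil$. For $j=1,\dots,J$, take a group of $2^j\lceil T^{2/3}\rceil$ equally likely prompts, of total probability $1/J$. The two responses of a comparison are drawn independently and uniformly from $\{0,1\}$, and $r(x,1)-r(x,0)=\log3$.

A prompt $x$ in group $j$ appears with two distinct responses with probability $p_x=2^{-j-1}/M$. Its margin $h_x=(\theta(x,1)-\theta(x,0))/\tau$ then moves as in Lemma C.1, with $\eta=\alpha_t/\tau^2$. Otherwise the margin is unchanged. In the notation of that lemma, $\varepsilon_{x,1}=-\frac14$ and
$$\tau^2\|\nabla\mathcal L(\theta_t)\|^2=2\sum_xp_x^2\varepsilon_{x,t}^2 .$$

*A supermartingale.* Let $S_t=\sum_{i<t}\rho_i$ and $C_1=2C_0+4$. Fix an integer $1\le m\le T$, and put
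$$w_{x,t}=p_x^2e^{-C_1p_x(m-S_t)},\qquad V_t=\sum_xw_{x,t}\varepsilon_{x,t}^2 .$$
Consider a step with $S_{t+1}\le m$, which is a predictable condition. Then $w_{x,t+1}\le M^{-2}$ and
$$w_{x,t+1}-w_{x,t}\ge(C_0+2)p_x\rho_tw_{x,t+1}.\tag{21}$$
Let $I_t=\sum_xw_{x,t+1}(\varepsilon_{x,t+1}^2-\varepsilon_{x,t}^2)$ and $\beta=c_0M^2/4$. At most one term of $I_t$ is nonzero, so $|\beta I_t|\le1$. Also $((\varepsilon^+)^2-\varepsilon^2)^2\le8\rho\varepsilon^2+2\rho^2$. Using Lemma C.1 and $e^{-b}\le1-b+b^2$ for $|b|\le1$,
$$\log\mathbb E[e^{-\beta I_t}\mid\mathcal F_t]\le\beta\sum_xp_xw_{x,t+1}\Bigl((C_0+2)\rho_t\varepsilon_{x,t}^2-\frac{c_0}2\rho_t^2\Bigr).$$
The growth (21) of the weights cancels the first term. Hence
$$\exp\Bigl(-\beta\Bigl[V_t-V_1-\frac{c_0}2\sum_{i<t}\rho_i^2\sum_xp_xw_{x,i+1}\Bigr]\Bigr),$$
stopped before $S_t$ exceeds $m$, is a supermartingale with initial value $1$.

Apply the maximal inequality and a union bound over $m$. With probability at least $1-Te^{-\beta/T}\ge1-Te^{-cT^{1/3}}$, the bracket is at least $-1/T$ for all $m$ and all $t\le T$ with $S_t\le m$.

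*Summing over scales.* Work on this event. Given $t$, choose $m=\lfloor S_t\rfloor+1$. For each $b\in[0,T]$, some group has $p_x(M+b)\in[\frac18,\frac14]$. Within any group the $p_x$ sum to $1/(2J)$. Therefore
$$\sum_xp_x^{1+l}e^{-C_1p_x(b+1)}\gtrsim\frac1{J(M+b)^l}\qquad(l=1,2).$$
Since $w_{x,t}\le p_x^2$, it follows that
$$\sum_xp_x^2\varepsilon_{x,t}^2\ge\frac cJ\left[\frac1{M+S_t}+\sum_{i<t}\frac{\rho_i^2}{(M+S_t-S_{i+1})^2}\right]-\frac1T .$$
We have $\sum_{i<t}\rho_i/(M+S_t-S_{i+1})\ge\log(1+S_t/M)$. By Cauchy–Schwarz, the sum in the bracket is at least $\log^2(1+S_t/M)/T$.

If $S_t\ge T^{5/6}$, this is $\gtrsim\lambda^2/T$. Otherwise the first term of the bracket is $\gtrsim T^{-5/6}\gtrsim\lambda^2/T$. In both cases $\sum_xp_x^2\varepsilon_{x,t}^2\gtrsim\lambda/T$. ∎

## D Proof in Section 3.3

### D.1 Reduction to One Prompt

Fix a prompt, and regard $u$ and $r$ as vectors indexed by its responses. We may assume that there are exactly $K\ge2$ of them. Let $q_{yy'}$ be the probability of sampling this prompt together with the unordered pair $\{y,y'\}$. The prompt contributes
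$$\mathcal E(u)=\sum_{\{y,y'\}}q_{yy'}\,\mathrm{KL}\bigl(\sigma(r_y-r_{y'})\,\big\|\,\sigma(u_y-u_{y'})\bigr)$$
to $\mathcal L-\mathcal L^*$, where KL is the Bernoulli divergence. This function is convex, $\frac12$-smooth and $\sqrt2$-Lipschitz, and it vanishes at $r$. The coordinates of the prompt perform SGD on $\mathcal E$ from $u_1=0$, and their sum stays zero. It suffices to prove $\mathbb E\,\mathcal E(u_T)\lesssim K^9\lambda^6/T$.

Sort the rewards and shorten to $4\lambda$ every consecutive gap that exceeds $4\lambda$. Each preference probability either is unchanged, or lies within $T^{-4}$ of the same endpoint of $[0,1]$ before and after. The two runs can thus be coupled to agree up to time $T$ with probability at least $1-T^{-3}$. All margins are $O(T)$, so $\mathbb E\,\mathcal E(u_T)$ changes by $O(T^{-2})$. After centering, we may therefore assume
$$\sum_yr_y=0,\qquad\|r\|_\infty\le4K\lambda .$$

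### D.2 SGD Stays Close to Gradient Descent

**Lemma D.1.** *Let $n<n'\le T$, and suppose $\eta_i\le\delta\le1$ for $n\le i<n'$. Condition on $\mathcal F_n$. Let $\hat u_{i+1}=\hat u_i-\eta_i\nabla\mathcal E(\hat u_i)$, started from a point $\hat u_n$ whose coordinates sum to zero. Let*
$$V\ge\max(K+\lambda,\|\hat u_n-r\|^2),\qquad W=\|u_n-\hat u_n\|_\infty+240\sqrt{\delta V(K+\lambda)} .$$
*With probability at least $1-T^{-4}$, we have $\|u_i-\hat u_i\|_\infty\le KW$ for all $n\le i\le n'$.*

**Proof:** Smoothness gives $\|\nabla\mathcal E\|^2\le\mathcal E$. With convexity, $\|\hat u_{i+1}-r\|^2\le\|\hat u_i-r\|^2-\eta_i\mathcal E(\hat u_i)$. Hence
$$\sum_i\eta_i\mathcal E(\hat u_i)\le V.\tag{22}$$

Let $d=u-\hat u$. For a set $S$ of responses put
$$X_S=\sum_{y\in S}d_y-W|S|(K-|S|).$$
This vanishes identically for the empty set and the full set. For every other set it is negative at time $n$, and it changes by at most $2\delta$ per step. Let $N$ be the first time at which some $X_S$ exceeds $W/2$. Singletons and their complements show that $\|d\|_\infty\le KW$ before $N$. It remains to bound $\mathbb P(N\le n')$.

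*A gap across the cut.* Suppose $X_S\ge0$ at a time $i<N$. For $y\in S$ and $y'\notin S$,
$$d_y-d_{y'}=2X_S-X_{S\setminus\{y\}}-X_{S\cup\{y'\}}+2W\ge W.$$
Let $p^*$, $p$ and $\hat p$ be the probabilities that $y$ beats $y'$ under $r$, $u_i$ and $\hat u_i$. By (9) and $W\ge\sqrt\delta$,
$$p-\hat p\ge\tfrac12\sqrt\delta\,\hat p(1-\hat p).$$

*The drift controls the variance.* Let $Y\sim\mathrm{Bernoulli}(p^*)$. Use $p^*\le2\hat p+2(\sqrt{p^*}-\sqrt{\hat p})^2$, the same inequality for $1-p^*$, and the bound of the squared Hellinger distance by KL. These give
$$\mathbb E(Y-\hat p)^2\le2\hat p(1-\hat p)+2\,\mathrm{KL}(p^*\|\hat p).$$
Consequently
$$\mathbb E(Y-p)^2\le10(p-\hat p)/\sqrt\delta+4\,\mathrm{KL}(p^*\|\hat p).$$
Put $\mu=\sum_{y\in S,\,y'\notin S}q_{yy'}(p-\hat p)\ge0$. The next increment $\Delta X_S$ has conditional mean $-\eta_i\mu$. Its conditional variance is at most $\eta_i^2(10\mu/\sqrt\delta+4\mathcal E(\hat u_i))$.

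Take $\beta=\frac1{10}\sqrt{(K+\lambda)/(\delta V)}\le1/(10\sqrt\delta)$. The centered increment is at most $2\delta\le1/\beta$ in absolute value, so
$$\log\mathbb E[e^{\beta\Delta X_S}\mid\mathcal F_i]\le-\beta\eta_i\mu+\beta^2\operatorname{Var}(\Delta X_S\mid\mathcal F_i)\le4\beta^2\delta\,\eta_i\mathcal E(\hat u_i).$$
By (22), the right sides sum to at most $(K+\lambda)/25$.

*Excursions.* If $N\le n'$, then some $X_S$ lies in $[0,2\delta]$ at some time $i_0$, stays nonnegative until $N$, and rises by at least $W/4$. Fix $(S,i_0)$, and stop the exponential supermartingale when $X_S$ becomes negative or at $\min(N,n')$. The maximal inequality bounds the probability of such a rise by
$$\exp\bigl(-\beta W/4+(K+\lambda)/25\bigr)\le e^{-5(K+\lambda)}.$$
A union bound over at most $2^KT$ pairs $(S,i_0)$ proves the lemma. ∎

### D.3 Proof of Theorem 3.4

First apply Lemma D.1 on $[1,T]$, with $\hat u\equiv r$, $\delta=1$ and $V=K+\lambda$. With probability at least $1-T^{-4}$,
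$$\|u_t-r\|^2\le V_*:=CK^5\lambda^2\qquad(t\le T).\tag{23}$$

Define the Moreau envelope
$$\Psi_t(w)=\min_v\Bigl\{\mathcal E(v)+\frac{\|w-v\|^2}{2s_t}\Bigr\}.$$
The function $\sqrt{\Psi_t}$ is an infimum of $(2s_t)^{-1/2}$-Lipschitz functions, so it is $(2s_t)^{-1/2}$-Lipschitz. An exact step $w^+=w-\eta_t\nabla\mathcal E(w)$ satisfies, by convexity and smoothness,
$$2\eta_t(\mathcal E(w^+)-\mathcal E(v))\le\|w-v\|^2-\|w^+-v\|^2 .$$
Testing $\Psi_{t+1}(w^+)$ at $(1-\kappa_t)v+\kappa_tw^+$ therefore gives
$$\Psi_{t+1}(w^+)\le\Psi_t(w).\tag{24}$$

Divide $[1,T]$ into stages $[n,n']$, where $n'$ is the first time with $s_{n'}\le s_n/2$, or $T$ if that comes first. There are $O(\lambda)$ stages, and $s_{n'}\ge s_n/4$.

In each stage, on the event $\|u_n-r\|^2\le V_*$, apply Lemma D.1 with $\hat u_n=u_n$, $V=V_*$ and $\delta=\min(1,\kappa_Ts_n)$. Except with probability $T^{-4}$,
$$\frac{\|u_{n'}-\hat u_{n'}\|^2}{s_{n'}}\lesssim K^3(K+\lambda)V_*\kappa_T\lesssim\frac{K^9\lambda^4}T .$$
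By (24) and the Lipschitz bound, $\sqrt{\Psi_t(u_t)}$ then increases by at most $C\sqrt{K^9\lambda^4/T}$ over the stage.

Initially, $\Psi_1(0)\le\|r\|^2/(2s_1)\lesssim K^3\lambda^3/T$. Summing over the stages and using (23), we obtain $\Psi_T(u_T)\lesssim K^9\lambda^6/T$ outside an event of probability $O(\lambda T^{-4})$.

Since $\mathcal E$ is $\sqrt2$-Lipschitz, $\mathcal E(u_T)\le\Psi_T(u_T)+s_T$, and $s_T\le1/T$. On the exceptional event, $\mathcal E(u_T)\lesssim T$. Hence $\mathbb E\,\mathcal E(u_T)\lesssim K^9\lambda^6/T$. Summing over the prompts proves the theorem. ∎
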